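# Time-Optimal Pulling for Free Energy Computation by Feedback-Controlled Langevin Dynamics

Claude

*Autonomous unpublished manuscript*

**Abstract**

We determine how fast a reaction coordinate can be pulled if the trajectories are to be reweighted to equilibrium, at every value of the coordinate, with weights of variance at most $\varepsilon$. The setting is underdamped Langevin dynamics started in equilibrium, with a smooth scalar reaction coordinate whose level sets are regular, compact and connected. We prove a Jarzynski equality for pulling speeds that depend on the current state. We then compute the least mean duration, over all non-anticipating monotone protocols and all unbiased weights, up to an additive $o(1)$ as $\varepsilon\to0$. It is determined by a Poisson equation and grows at most like $\ln\ln(1/\varepsilon)$, an order that is attained. Smooth deterministic pulling with Jarzynski's weights needs a duration of order at least $1/\varepsilon$, unless the local mean force is constant on each level set. For $N$ identical particles coupled only through the reaction coordinate, feedback lowers the duration from order at least $N$ to order $\sqrt N$, up to logarithms. The feedback acts on the speed alone, but its design requires knowledge of the model.

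*Keywords:* Free energy profiles, Langevin dynamics, Jarzynski's equality, Feedback control, Poisson equation

## 1. Introduction

Consider a system with configurations $q$ and potential $V$ at inverse temperature $\beta$. Its free energy along a reaction coordinate $\phi$ is

$$F(\xi)=-\beta^{-1}\ln\int e^{-\beta V(q)}\,\delta(\phi(q)-\xi)\,dq .$$

The derivative $F'(\xi)$ is the average, under the conditional equilibrium $\mu_\xi$, of the local mean force

$$f=\frac{\nabla V\cdot\nabla\phi}{|\nabla\phi|^2}-\beta^{-1}\nabla\cdot\frac{\nabla\phi}{|\nabla\phi|^2}.$$

Suppose that $\xi$ is pulled from $0$ to $1$ at a prescribed speed $u(t)$, starting in equilibrium, and let $X_\xi$ be the state on arrival at level $\xi$. Jarzynski's equality [1, 2, 3, 4] says that the weights $w_\xi=\exp(-\beta\int_0^\xi(f-F')\,d\zeta)$ satisfy

$$\mathbf E[w_\xi\,\psi(X_\xi)]=\mu_\xi(\psi)\qquad\text{for all bounded measurable }\psi\text{ and all }\xi\in[0,1].\tag{1}$$

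The choice $\psi=1$ gives the free energy profile. Latorre, Hartmann and Schütte [3], who treated Langevin dynamics, proposed to turn the choice of $u$ into an optimal control problem, with minimum variance or the best convergence rate as its goal. We solve this problem asymptotically for monotone pulling.

For deterministic protocols, linear response predicts the optimal variance $\ell^2/T$ at duration $T$, where $\ell$ is a thermodynamic length [5]. Guo, Tao and Chen [6] proved a non-asymptotic error bound with the corresponding scaling for overdamped dynamics. Zero variance can be reached with escorting or counterdiabatic terms [7, 8], or with optimal control forces [9], but these act on all degrees of freedom. Other methods keep the dynamics and change the weights [10, 11].

Feedback on the protocol is less well understood. Switching rates have been adapted on the fly [12], but feedback in general destroys (1), as the information-theoretic correction of Sagawa and Ueda [13] shows. Hartmann, Schütte and Zhang [9] give a fixed-time fluctuation theorem for feedback protocols, and note that their proof of Jarzynski's equality needs a protocol independent of the state.

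We show that (1) holds for a state-dependent speed $u=1/\tau(\xi,x)$ once $f$ is replaced by $f+\beta^{-1}L^\dagger\tau$. Here $L^\dagger$ generates the time-reversed dynamics at fixed $\xi$. Let $\mathcal T(\varepsilon)$ be the infimum of the mean duration over all non-anticipating protocols $u\ge0$ and all weights satisfying (1) with $\sup_\xi\operatorname{Var}w_\xi\le\varepsilon$. Let $g$ solve

$$-L^\dagger g=\beta(f-F'),\qquad\mu_\xi(g)=0 .$$

Our main result is that, for regular, compact and connected level sets,

$$\mathcal T(\varepsilon)=\int_0^1\max\Big\{-g(\xi,q,p)\;:\;\tfrac\beta2|p|^2\le\ln\tfrac1\varepsilon\Big\}\,d\xi+o(1)\qquad(\varepsilon\to0),\tag{2}$$

where $p$ is the momentum. The right side is $O(\ln\ln(1/\varepsilon))$. Thus the scalar control of [3] suffices to make the variance decay doubly exponentially in the mean duration. In some systems it gives zero variance in finite mean time. The gain requires feedback: unless $f\equiv F'$, smooth deterministic pulling needs $T\ge c\,\varepsilon^{-1/2}$ whatever the weights. We also prove a non-asymptotic bound on the duration that is linear in the fluctuations of $f$, up to logarithms, whereas $\ell^2$ is quadratic in them.

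The idea of matching prescribed marginals by a random clock comes from Skorokhod embedding [14] and from Dupire's formula [15]. Closest to us are Döring, Gonon, Prömel and Reichmann [16]. For a fixed Lévy process, they show that exact embedding in finite mean time amounts to positivity and integrability of the solution of an adjoint Poisson equation. Our use of $g$ as a clock, and of Dynkin's formula for lower bounds, follows this idea. For Langevin dynamics, however, $g$ can be unbounded below, so that no exact clock exists. What is new here is the reweighting of inexact clocks and the sharp relation between their duration and their variance. The term $L^\dagger\tau$ has the form of the equilibrium control variates of [17].

Section 2 introduces the dynamics and proves the feedback identity, formula (2) and the bounds for deterministic protocols. Section 3 treats a many-particle system and the entropic barrier of [3]. Section 4 discusses the scope of the results.

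## 2. Feedback-controlled Langevin dynamics

Let the configuration space be a product of $n\ge2$ lines and circles, and let $V$ and $\phi$ be smooth. Throughout this section we assume:

**(A)** The set $\phi^{-1}([0,1])$ is compact, $\nabla\phi\ne0$ on it, and the level sets $\Sigma_\xi=\phi^{-1}(\xi)$, $0\le\xi\le1$, are nonempty and connected.

Put $d=n-1$ and

$$\nu=\frac{\nabla\phi}{|\nabla\phi|},\qquad\Pi=I-\nu\nu^T,\qquad B=\frac{\nabla\phi}{|\nabla\phi|^2},\qquad U=V+\beta^{-1}\ln|\nabla\phi| .$$

For a friction $\gamma>0$ and $\sigma^2=2\gamma/\beta$, we consider

$$\dot q=p+uB,\qquad dp=\Pi\,(-\nabla U\,dt-\gamma p\,dt+\sigma\,dW)-\big(p\cdot(\nabla\nu)\dot q\big)\,\nu\,dt .\tag{3}$$

These equations preserve $p\cdot\nu=0$, and $\xi(t)=\phi(q(t))$ satisfies $\dot\xi=u$. For linear $\phi$ they are the equations of [3] with scalar friction, with the normal momentum omitted. For $u=0$ they are the constrained Langevin equations [4] with Fixman's correction included in $U$. Their invariant probability measure $\mu_\xi$ has position marginal proportional to $e^{-\beta V}\delta(\phi-\xi)\,dq$, and Gaussian tangential momenta of covariance $\beta^{-1}I$.

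A *protocol* is a progressively measurable $u\ge0$ for which $\xi(t)$ reaches $1$ at a time $T$ with $\mathbf ET<\infty$. Weak solutions and auxiliary randomness are allowed. The state $X=(q,p)$ starts with law $\mu_0$, and $X_\xi$ denotes its value when level $\xi$ is first reached. *Unbiased weights* are any integrable random variables $w_\xi$ satisfying (1). They have *variance at most $\varepsilon$* if $\mathbf E(w_\xi-1)^2\le\varepsilon$ for all $\xi$. This makes the definition of $\mathcal T(\varepsilon)$ precise.

*Moving frame and Poisson equation.* The flow of the vector field that multiplies $u$ in (3) maps $\mathcal X=T\Sigma_0$ onto $T\Sigma_\xi$, and is a linear isometry on each tangent space. We use it to identify all these phase spaces with $\mathcal X$. The generator of (3) becomes $u\,\partial_\xi+L$. In local coordinates $y$ and an orthonormal frame,

$$L=A+\gamma(\beta^{-1}\Delta_p-p\cdot\nabla_p),\qquad A=(Jp)\cdot\nabla_y+(Q(p)-\kappa)\cdot\nabla_p .$$

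Here $A$ is the Hamiltonian vector field on $T\Sigma_\xi$. The matrix $J$ is invertible, $Q$ is quadratic in $p$ with $p\cdot Q(p)=0$, and $J,Q,\kappa$ are smooth in $(\xi,y)$.

The adjoint $L^\dagger$ in $L^2(\mu_\xi)$ is obtained by replacing $A$ with $-A$. It is conjugate to $L$ under $p\mapsto-p$, so estimates for $L$ also hold for $L^\dagger$. We write $P_t$ and $P_t^\dagger$ for the semigroups at fixed $\xi$, and $\mu(h)$ for $\mu_\xi(h(\xi,\cdot))$. Set

$$b=\beta(f-F'),\qquad D=\max(1,\sup|b|).$$

The co-area formula gives, as in [2, 3],

$$\frac d{d\xi}\mu(h)=\mu(\partial_\xi h-bh).\tag{4}$$

For $0<\theta<1$, let $\mathcal V_\theta=e^{\theta\beta|p|^2/2}$. Let $\|h\|_{m,\theta}$ be the supremum over $(\xi,x)$ of $\mathcal V_\theta^{-1}\sum_{k\le m}|\nabla_x^kh|$, computed in a fixed finite atlas. The constants $c,C>0$ may depend on the system, but not on $\xi$, $\varepsilon$ or the protocol.

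**Lemma 2.1.** *We have $L\mathcal V_\theta\le-\mathcal V_\theta+C_\theta$. For every protocol and every stopping time $S\le T$,*

$$\mathbf E\,\mathcal V_\theta(X(S))\le C_\theta(1+\mathbf ET).$$

*Proof.* A computation gives $L\mathcal V_\theta=\theta\big(\gamma d-\beta\kappa\cdot p-\gamma\beta(1-\theta)|p|^2\big)\mathcal V_\theta$, which implies the first claim. Since $\partial_\xi\mathcal V_\theta=0$, the second follows from Itô's formula and Fatou's lemma. □

Call a smooth function $h(\xi,x)$ *regular* if $\partial_\xi h$ and all $\nabla_x^kh$, $k\ge0$, are bounded. Define

$$Gh=\int_0^\infty(P_th-\mu(h))\,dt,$$

and define $G^\dagger$ in the same way from $P_t^\dagger$.

**Lemma 2.2.** *Let $0<\theta<\theta'<1$.*

*(i) For measurable $h$, $\|P_th-\mu(h)\|_{0,\theta}\le Ce^{-ct}\|h\|_{0,\theta}$. If $h$ is continuous with $\|h\|_{0,\theta}<\infty$ and $t>0$, then $P_th$ and all its $x$-derivatives are continuous in $(\xi,x)$.*

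*(ii) For regular $h$, the function $\psi=Gh$ satisfies $-L\psi=h-\mu(h)$ and $\mu(\psi)=0$. Its $x$-derivatives and $\partial_\xi\psi$ are continuous in $(\xi,x)$. For each $k$ there are $m$ and $C$ such that*

$$\|\psi\|_{k,\theta'}+\|\partial_\xi\psi\|_{0,\theta'}\le C\big(\|h\|_{m,\theta}+\|\partial_\xi h\|_{0,\theta}\big).\tag{5}$$

*Proof.* We use Hörmander's local estimate [18, 19] in the following form. On the unit ball, let $\mathcal K$ be $\partial_t-p\cdot\nabla_y-\gamma\beta^{-1}\Delta_p$ plus a smooth vector field of sufficiently small $C^1$ norm. Then every bounded distributional solution of $\mathcal Kv=h$ with $h$ smooth is smooth, and

$$|\nabla^kv(0)|\le C(\sup|v|+\|h\|_{C^m}).$$

Here $m$ depends on $k$ and $d$, and $C$ is uniform when finitely many derivatives of the added field are bounded.

Near a point $(t_0,y_0,p_0)$, put $J_0=J(\xi,y_0)$ and $r=r_0(1+|p_0|)^{-2}$, and substitute

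$$t=t_0+r^2t',\qquad y=y_0-r^2t'J_0p_0+r^3J_0y',\qquad p=p_0+rp' .$$

Then $r^2(\partial_t-L)$ takes the form $\mathcal K$. The added field is $O(r(1+|p_0|)^2)=O(r_0)$ in each $C^k$ norm. Fixing $r_0$ small, we obtain for solutions of $(\partial_t-L)v=h$ that

$$|\nabla_x^kv(t_0,y_0,p_0)|\le C(1+|p_0|)^{6k}\big(\sup|v|+\|h\|_{C^m}\big),\tag{6}$$

uniformly in $\xi$. The norms are taken over a neighbourhood on which $\mathcal V_\theta$ varies by a bounded factor.

By (6), there is a ball $O\subset\mathcal X$ such that, for each $\xi$, the laws $P_1(x,\cdot)$ with $x\in O$ are within total variation distance $1/2$ of each other. Any smooth curve in the connected manifold $\Sigma_\xi$ can be produced by a control force. The support theorem [20] therefore gives $P_1(x,O)>0$. This probability is lower semicontinuous in $(\xi,x)$, hence bounded below on compact sets. It follows that

$$\|P_2(x,\cdot)-P_2(x',\cdot)\|_{TV}\le1-c$$

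for $x,x'$ in any given compact set, uniformly in $\xi$.

Harris' theorem [21] states that such an overlap on the sublevel sets of a Lyapunov function implies exponential convergence in the associated weighted supremum norm. Its constants depend only on the overlap and Lyapunov constants. With Lemma 2.1, this proves the bound in (i). Continuous dependence of the diffusion on $(\xi,x)$, together with the moment bounds, shows that $P_th$ and $Gh$ are continuous for continuous $h$ with $\|h\|_{0,\theta}<\infty$. The locally uniform bounds (6) then give continuity of the $x$-derivatives of $P_th$.

For (ii), note that $\psi$ solves the Poisson equation in distributions. Thus (i) and (6) give the assertions on its $x$-derivatives. Comparing the equations at two levels $\xi$ and $\zeta$ gives

$$\psi_\zeta-\psi_\xi=G_\xi\big[(L_\zeta-L_\xi)\psi_\zeta+h_\zeta-h_\xi\big]+(\mu_\xi-\mu_\zeta)(\psi_\zeta).$$

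The operator $L_\zeta-L_\xi$ has first order, with coefficients $O(|\zeta-\xi|(1+|p|^2))$. After division by $\zeta-\xi$, the bracket converges locally uniformly and is bounded in $\|\cdot\|_{0,\theta''}$ for $\theta<\theta''<\theta'$. It therefore converges in $\|\cdot\|_{0,\theta'}$. Hence

$$\partial_\xi\psi=G[(\partial_\xi L)\psi+\partial_\xi h]+\mu(b\psi),$$

which gives the remaining assertions. □

We now set

$$g=G^\dagger b,\qquad M_\xi(R)=\max_{|p|\le R}\big(-g(\xi,q,p)\big).$$

Differentiating $\mu(Gh)=0$ by means of (4), and using that $G^\dagger$ is the adjoint of $G$, we get

$$\mu(\partial_\xi Gh)=\mu(gh),\qquad\text{and likewise}\qquad\mu(\partial_\xi G^\dagger h)=\mu(h\,Gb).\tag{7}$$

**Lemma 2.3.** *We have $|g|\le C\ln(2+|p|)$, and there is an $R_0$ such that*

$$0\le M_\xi(R')-M_\xi(R)\le\frac{2D}\gamma\ln\frac{R'}R\qquad(R_0\le R\le R').\tag{8}$$

*Moreover $2\mu(bg)=\sigma^2\mu(|\nabla_pGb|^2)$, and this is positive unless $f$ is constant on $\Sigma_\xi$.*

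*Proof.* We have $L^\dagger\ln|p|=-\gamma+O(1/|p|)\le-\gamma/2$ for $|p|\ge R_0$. Start the $L^\dagger$-diffusion at $|p|\ge R\ge R_0$, and let $S$ be its hitting time of $\{|p|\le R\}$. Then $\mathbf ES\le(2/\gamma)\ln(|p|/R)$. Dynkin's formula gives

$$g(x)=\mathbf E\,g(X(S))+\mathbf E\int_0^Sb\,dt ,$$

with uniform integrability supplied by the Lyapunov bound. This proves the first two claims.

The identity follows from $\mu(bg)=\mu(b\,Gb)=-\mu(Gb\;LGb)$ by integration by parts. If $\nabla_pGb=0$, then $b=-LGb$ is odd in $p$. As $b$ does not depend on $p$, it vanishes. □

### 2.1. Free energy and Jarzynski's equality under feedback

Let $u=1/\tau(\xi,X)$ with $\tau>0$. With $\xi$ as the time variable, $X_\xi$ is the diffusion with generator $\tau L$, and $T=\int_0^1\tau(\xi,X_\xi)\,d\xi$. Define

$$\rho=b+L^\dagger\tau,\qquad w_\xi=\exp\Big(-\int_0^\xi\rho(\zeta,X_\zeta)\,d\zeta\Big),\tag{9}$$

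and write $\rho_-=\max(-\rho,0)$.

**Theorem 2.4.** *Assume (A). Let $\tau>0$ and all its $x$-derivatives be continuous in $(\xi,x)$. Suppose that $\|\tau\|_{0,\theta}<\infty$ for some $\theta<1$ and that $\rho$ is bounded below. Then $u=1/\tau$ is a protocol, and the weights (9) are unbiased. In particular,*

$$e^{-\beta(F(\xi)-F(0))}=\mathbf E\exp\Big(-\int_0^\xi(\beta f+L^\dagger\tau)(\zeta,X_\zeta)\,d\zeta\Big).\tag{10}$$

*Furthermore,*

$$\mathbf E\sup_\xi|w_\xi-1|\le2\int_0^1\mu(\rho_-)\,d\xi .\tag{11}$$

*Proof.* The function $\tau L\mathcal V_\theta$ is negative outside a compact set, hence bounded above. So there is no explosion, $\sup_\xi\mathbf E\mathcal V_\theta(X_\xi)<\infty$, and $\mathbf ET<\infty$.

Let $\chi_j=\chi(|p|/j)$, where $\chi$ is smooth and nonincreasing, equal to $1$ on $[0,1]$ and to $0$ on $[2,\infty)$. First replace $\tau$ by $\tau_j=\chi_j^2\tau$ and $\rho$ by $\rho_j=b+L^\dagger\tau_j$, and call the resulting diffusion $X^j$. For $\psi\in C_c^\infty$, the Feynman–Kac function

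$$v(\zeta,x)=\mathbf E\Big[e^{-\int_\zeta^\xi\rho_j}\,\psi(X^j_\xi)\,\Big|\,X^j_\zeta=x\Big]$$

is a compactly supported classical solution of $\partial_\zeta v+\tau_jLv=\rho_jv$. By (4),

$$\frac d{d\zeta}\mu_\zeta(v)=\mu_\zeta\big(-\tau_jLv+v\,L^\dagger\tau_j\big)=0 .$$

This proves (1) for the truncated process.

The original and truncated processes, and their weights, agree until $|p|$ reaches $j$. Taking $\psi\ge0$ and letting $j\to\infty$, we see that

$$\pi_\xi(\psi)=\mu_\xi(\psi)-\mathbf E[w_\xi\psi(X_\xi)]$$

defines a measure with $0\le\pi_\xi\le\mu_\xi$. Itô's formula and (4) give

$$\pi_\xi(\chi_j)=\int_0^\xi\pi_\zeta(\tau L\chi_j-\rho\chi_j)\,d\zeta\le\int_0^1\mu(\tau|L\chi_j|)\,d\zeta+(\sup\rho_-)\int_0^\xi\pi_\zeta(1)\,d\zeta .$$

The functions $L\chi_j$ are uniformly bounded and vanish for $|p|<j$, so the first integral on the right tends to zero. Gronwall's lemma gives $\pi_\xi=0$, which is (1).

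Finally, $\mu(\rho\chi_j)=\mu(b\chi_j)+\mu(\tau L\chi_j)\to0$. Since $\rho$ is bounded below, it is integrable with $\mu(\rho)=0$. By (1),

$$\mathbf E\sup_\xi|w_\xi-1|\le\int_0^1\mathbf E\big[w_\xi|\rho(\xi,X_\xi)|\big]\,d\xi=\int_0^1\mu(|\rho|)\,d\xi=2\int_0^1\mu(\rho_-)\,d\xi .\qquad□$$

The right side of (10) involves neither $F$ nor $g$. If $\tau$ depends only on $\xi$, then (10) is the usual Jarzynski equality.

The ideal choice $\tau=g+a(\xi)$ gives $\rho=0$, but it need not be positive for any $a$. We therefore truncate it with a convex function. Convexity gives the second-order error term a favourable sign, so that it drops out of (11).

Fix $s,\delta>0$ and a continuous function $a(\xi)\ge0$. Let $\Phi$ be smooth, positive, convex and nondecreasing, with $\Phi(z)=z$ for $z\ge\delta$. Set

$$g_s=\int_0^sP_t^\dagger b\,dt=g-P_s^\dagger g,\qquad\tau=\Phi(g_s+a+\delta).\tag{12}$$

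Since $P_t^\dagger$ runs the dynamics backwards, this feedback slows down in states that are typically reached after a period of above-average force.

**Lemma 2.5.** *Theorem 2.4 applies to (12). With*

$$\eta=2\int_0^1\Big(D\,\mu(g_s<-a)+\mu(|P_s^\dagger b|)\Big)\,d\xi ,$$

*we have*

$$\mathbf E\sup_\xi|w_\xi-1|\le\eta,\qquad\sup_\xi\operatorname{Var}w_\xi\le e^D\eta,\qquad\mathbf ET\le\int_0^1a\,d\xi+\delta+2sD\eta .$$

*Proof.* We have $|g_s|\le sD$, and Lemma 2.2 gives the required smoothness. Since $L^\dagger g_s=P_s^\dagger b-b$,

$$\rho=(1-\Phi')\,b+\Phi'\,P_s^\dagger b+\gamma\beta^{-1}\Phi''\,|\nabla_pg_s|^2 .$$

Here $0\le\Phi'\le1$ and $\Phi''\ge0$, and $\Phi'=1$ where $g_s\ge-a$. Hence

$$\rho\ge-D,\qquad\rho_-\le D\mathbf 1_{\{g_s<-a\}}+|P_s^\dagger b| .$$

The first bound now follows from (11), and the second from $|w_\xi-1|\le e^D$.

For the third, note that $\tau\le a+\delta+h$ with $h=\max(g_s,-a)$. We have $|h|\le sD$. Since $\mu(g_s)=0$, we also have $\mu(h)\le sD\,\mu(g_s<-a)$. By (1), $\mathbf Eh(\xi,X_\xi)\le\mu(h)+sD\eta$. It remains to integrate over $\xi$. □

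Call $t_*$ a *relaxation time* if $\|P_{t_*}h\|_{L^2(\mu_\xi)}\le e^{-1}\|h\|_{L^2(\mu_\xi)}$ for all $\xi$ and all centred $h$. One exists, by Lemma 2.2(i) for $P_t$ and $P_t^\dagger$ and Schur's test with the weight $\mathcal V_\theta$. The next bound contains no unspecified constants.

**Theorem 2.6.** *Assume (A). Let $t_*$ be a relaxation time, $0<\varepsilon\le1$ and $r=\lceil\ln(4D^2/\varepsilon)\rceil$. There is a feedback of the form (12) with*

$$\mathbf E\sup_\xi|w_\xi-1|\le\varepsilon,\qquad\mathbf ET\le3\,r\,t_*\Big(\beta\int_0^1\|f-F'\|_{L^r(\mu_\xi)}\,d\xi+\varepsilon\Big).$$

*Proof.* Take $s=rt_*$, $\delta=s\varepsilon$ and $a=e\,s\,\|b\|_{L^r(\mu_\xi)}$. Since $\|g_s\|_{L^r}\le s\|b\|_{L^r}$, Markov's inequality gives $\mu(g_s<-a)\le e^{-r}$. Also $\mu(|P_s^\dagger b|)\le De^{-r}$. Thus $\eta\le4De^{-r}\le\varepsilon/D$, and Lemma 2.5 gives both claims. □

### 2.2. The minimal duration

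The lower bound rests on the following fact. If a protocol admits weights of small variance, then the time it spends in each state has density close to $g$ plus a function of $\xi$, in a weak sense.

**Lemma 2.7.** *For $0<\theta<1/2$ there are $m$ and $C$ with the following property. If a protocol has unbiased weights of variance at most $\varepsilon$, then for every regular $h$,*

$$\Big|\mathbf E\int_0^T\big(h-\mu(h)\big)(\xi(t),X(t))\,dt-\int_0^1\mu(gh)\,d\xi\Big|\le C\sqrt{\varepsilon(1+\mathbf ET)}\,\big(\|h\|_{m,\theta}+\|\partial_\xi h\|_{0,\theta}\big).$$

*Proof.* Let $\psi=Gh$ and $\theta<\theta'<1/2$. Itô's formula and the substitution $d\xi=u\,dt$ give

$$\mathbf E\int_0^T(h-\mu(h))\,dt=\mathbf E\psi(0,X_0)-\mathbf E\psi(1,X_1)+\int_0^1\mathbf E\,\partial_\xi\psi(\xi,X_\xi)\,d\xi .$$

The localization is justified by (5) and by Lemma 2.1 with exponent $2\theta'$.

For $\varphi=\psi$ or $\varphi=\partial_\xi\psi$, identity (1) extends to $\varphi$ by truncation. The Cauchy–Schwarz inequality and Lemma 2.1 then give

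$$|\mathbf E\varphi(\xi,X_\xi)-\mu(\varphi)|=|\mathbf E[(1-w_\xi)\varphi(\xi,X_\xi)]|\le C\sqrt{\varepsilon(1+\mathbf ET)}\,\|\varphi\|_{0,\theta'} .$$

The claim follows from $\mu(\psi)=0$, (7) and (5). □

We can now prove (2).

**Theorem 2.8.** *Assume (A), and let $R_\varepsilon=\sqrt{2\beta^{-1}\ln(1/\varepsilon)}$. The infimum of the mean duration, over all protocols $u\ge0$ having unbiased weights of variance at most $\varepsilon$, satisfies*

$$\mathcal T(\varepsilon)=\int_0^1M_\xi(R_\varepsilon)\,d\xi+o(1)\qquad(\varepsilon\to0).$$

*Feedbacks of the form (12), with the weights (9), attain this value up to $o(1)$.*

*Proof.* *Upper bound.* Fix $\lambda>1$ and $\delta>0$. In (12) take

$$R=\lambda R_\varepsilon,\qquad s=R^3,\qquad a=M_\xi(R)+\delta .$$

The function $a$ is continuous. It is nonnegative for large $R$, because $\mu(g)=0$ and $\mu(|g|\mathbf 1_{\{|p|>R\}})\to0$ uniformly in $\xi$.

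On $\{|p|\le R\}$, Lemma 2.2(i) gives

$$|g-g_s|=|P_s^\dagger g|\le Ce^{-cR^3+\beta R^2/4}\le\delta$$

for large $R$. Hence $\{g_s<-a\}\subset\{|p|>R\}$, and

$$\eta\le CR^de^{-\beta R^2/2}+Ce^{-cR^3}=\varepsilon^{\lambda^2-o(1)} .$$

By Lemma 2.5, the variance is at most $\varepsilon$ for small $\varepsilon$. The same lemma and (8) give

$$\mathbf ET\le\int_0^1M_\xi(R_\varepsilon)\,d\xi+\frac{2D}\gamma\ln\lambda+2\delta+o(1).$$

Now let $\lambda\downarrow1$ and $\delta\downarrow0$.

*Lower bound.* Fix $0<\lambda<1$, put $R=\lambda R_\varepsilon$, and choose $\theta<1/2$ with $(1-\theta)\lambda^2<1/2$. We apply Lemma 2.7 to a probability density concentrated near the minima of $g$ on $\{|p|\le R\}$.

Let

$$\Lambda=1+\sup_{\xi,\;|p|\le R+1}\big(|\nabla_xg|+|\partial_\xi g|\big),\qquad r=\frac1{R\Lambda}.$$

Estimate (5) applies to $g$ with arbitrarily small exponents. Therefore $\Lambda=e^{o(R^2)}$ and $1/r=e^{o(R^2)}$.

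For each grid point $\xi_j=jr\in[0,1]$, pick a point $x_j=(q_j,p_j)$ at which $M_{\xi_j}(R)$ is attained. Let $\varphi_j\ge0$ be a fixed smooth bump, rescaled to the coordinate ball of radius $r$ about $x_j$. Let $\alpha_j(\xi)$ be a smooth partition of unity on $[0,1]$, with $\alpha_j$ supported in $|\xi-\xi_j|\le2r$ and $|\alpha_j'|\le C/r$. Define

$$h(\xi,x)=\sum_j\alpha_j(\xi)\,\frac{\varphi_j(x)}{\mu_\xi(\varphi_j)} .$$

Then $h$ is regular, $h\ge0$ and $\mu(h)=1$. On the support of $\alpha_j\varphi_j$, both $-g$ and $M_\xi(R)$ differ from $M_{\xi_j}(R)$ by at most $C\Lambda r$. Hence

$$\mu(-gh)\ge M_\xi(R)-C/R .$$

Since $rR\le1$, the function $e^{\beta|p|^2/2}$ varies by a bounded factor on each ball. Thus $\mu_\xi(\varphi_j)\ge c\,r^{2d}e^{-\beta|p_j|^2/2}$. By (4), $|\partial_\xi\ln\mu_\xi(\varphi_j)|\le D$. Consequently

$$\|h\|_{m,\theta}+\|\partial_\xi h\|_{0,\theta}\le e^{(1-\theta)\beta R^2/2+o(R^2)}=\varepsilon^{-(1-\theta)\lambda^2-o(1)} .$$

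Because $h-\mu(h)\ge-1$, Lemma 2.7 and the choice of $\theta$ give, for small $\varepsilon$,

$$\mathbf ET\ge\int_0^1M_\xi(R)\,d\xi-\frac CR-\varepsilon^c\sqrt{1+\mathbf ET} .$$

Either $\mathbf ET\ge\int_0^1M_\xi(R)\,d\xi$, or $\mathbf ET\le C\ln R$ and the last term tends to zero. In both cases (8) yields

$$\mathbf ET\ge\int_0^1M_\xi(R_\varepsilon)\,d\xi-\frac{2D}\gamma\ln\frac1\lambda-o(1),$$

uniformly over protocols and weights. Letting $\lambda\uparrow1$ completes the proof. □

To make the growth rate explicit, let $\langle f\rangle$ be the average of $f$ over $\Sigma_\xi$ with respect to surface measure, and put

$$K=\frac\beta{2\gamma}\int_0^1\big(F'-\langle f\rangle\big)_+\,d\xi .$$

**Corollary 2.9.** *Assume (A).*

*(i) For small $\varepsilon$, $\;K\ln\ln(1/\varepsilon)-C\le\mathcal T(\varepsilon)\le C\ln\ln(1/\varepsilon)$.*

*(ii) If $n=2$, then $\mathcal T(\varepsilon)=K\ln\ln(1/\varepsilon)+O(1)$.*

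*(iii) We have $\mathcal T(0)\ge\int_0^1\sup_x(-g)\,d\xi$, with equality if $\sup_x(-g)$ is finite and continuous in $\xi$. This is the case if $n=2$ and $F'<\langle f\rangle$ on $[0,1]$.*

*Proof.* Note that $\ln R_\varepsilon=\frac12\ln\ln(1/\varepsilon)+O(1)$.

(i) The upper bound follows from Lemma 2.3. For the lower bound, let $\chi$ be a smooth function that rises from $0$ to $1$ on $[1,2]$, equals $1$ on $[2,R]$, decreases to $0$ on $[R,2R]$, and vanishes elsewhere. Choose it with $|\chi^{(k)}(r)|\le Cr^{-k}$ for $k=1,2$. Integrate $L^\dagger g=-b$ against $\varphi=|p|^{-d}\chi(|p|)$ with respect to Liouville measure on $T\Sigma_\xi$:

$$-\int b\,\varphi=\int g\,\big(A\varphi+\gamma\beta^{-1}\Delta_p\varphi+\gamma\nabla_p\cdot(p\varphi)\big).$$

The first two terms in parentheses are $O(|p|^{-d-1})$, so they contribute $O(1)$. The third equals $\gamma|p|^{1-d}\chi'(|p|)$. Writing $\bar g(r)$ for the average of $g$ over $\{|p|=r\}$, we get

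$$-\langle b\rangle\ln R=\gamma\int_R^{2R}\bar g(r)\chi'(r)\,dr+O(1)\le\gamma M_\xi(2R)+C .$$

Also $M_\xi\ge-C$. Hence $M_\xi(R)\ge(\beta/\gamma)(F'-\langle f\rangle)_+\ln R-C$, and Theorem 2.8 applies.

(ii) Here $\Sigma_\xi$ is a circle. Let $y$ be arclength on it and set

$$\Psi=\frac1p\int_0^y(b-\langle b\rangle)\,dy'+\frac{\langle b\rangle}\gamma\ln|p| .$$

For $|p|\ge R_0$, with $R_0$ enlarged if necessary, $L^\dagger(g-\Psi)=O(1/|p|)$ and $L^\dagger|p|^{-1}\ge\gamma/(2|p|)$. The second estimate bounds $\mathbf E\int_0^S|p|^{-1}dt$ by a constant, where $S$ is the hitting time of $\{|p|\le R_0\}$. The first then shows, by Dynkin's formula, that $g-\Psi$ is bounded on $\{|p|\ge R_0\}$. Therefore, uniformly in $\xi$,

$$-g=\frac\beta\gamma\,(F'-\langle f\rangle)\ln(2+|p|)+O(1),\tag{13}$$

and (ii) follows.

(iii) The inequality follows from $\mathcal T(0)\ge\mathcal T(\varepsilon)$ and monotone convergence. For equality, apply Theorem 2.4 to $\tau=g+\sup_x(-g)+\delta$. Then $w_\xi=1$, $X_\xi$ has law $\mu_\xi$, and $\mathbf ET=\int_0^1\sup_x(-g)\,d\xi+\delta$. Under the last hypothesis, (13) shows that the supremum is attained in a fixed compact set, so it is continuous. □

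Both kinds of behaviour occur. On a cylinder with coordinates $(\xi,y)$, the potential $V=(1+\xi)\cos y$ has $F'<0=\langle f\rangle$, so it admits zero variance in finite mean time. The reverse process, $V=(2-\xi)\cos y$, has $K>0$.

### 2.3. Deterministic protocols

By a *deterministic protocol* we mean a smooth, positive, nonrandom speed $u(t)$ on $[0,T]$. Let

$$\ell=\int_0^1\sqrt{2\mu(bg)}\,d\xi .$$

Since $\mu(bg)$ is the time-integrated autocovariance of $\beta f$, this is the thermodynamic length of [5], up to normalization. Part (ii) below is a rigorous form of the lower bound predicted by linear response.

**Proposition 2.10.** *Assume (A), and let $f$ be nonconstant on some level set. Then $\ell>0$, and the following hold as $\varepsilon\to0$, uniformly over deterministic protocols.*

*(i) If some unbiased weights have variance at most $\varepsilon$, then $T\ge c\,\varepsilon^{-1/2}$.*

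*(ii) If Jarzynski's weights have variance at most $\varepsilon$, then $T\ge(\ell^2-o(1))/\varepsilon$.*

*Proof.* By Lemma 2.3, both $\ell$ and $\int_0^1\mu(bg)\,d\xi$ are positive.

(i) By (1), $|\mathbf E\,b(\xi(t),X(t))|\le D\sqrt\varepsilon$. Lemma 2.7 with $h=b$ gives

$$\int_0^1\mu(bg)\,d\xi\le DT\sqrt\varepsilon+C\sqrt{\varepsilon(1+T)},$$

which implies the claim.

(ii) Let $v(t,x)=\mathbf E[w_1/w_{\xi(t)}\mid X(t)=x]$. This function is continuous and bounded by $e^D$. It solves $(\partial_t+L-ub)v=0$, so it is smooth for $0<t<T$ by hypoellipticity. The process $w_{\xi(t)}v(t,X(t))$ is a bounded martingale with terminal value $w_1$. Hence

$$\sigma^2\,\mathbf E\int_0^Tw^2|\nabla_pv|^2\,dt\le\varepsilon,\qquad\mu(|v-1|)=\mathbf E|wv-w|\le2\sqrt\varepsilon .\tag{14}$$

Fix a smooth, compactly supported field $\Xi(\xi,x)$ of momentum directions with $\mu(|\Xi|^2)\le1$ for all $\xi$. Put $h=\beta p\cdot\Xi-\nabla_p\cdot\Xi$, so that $\mu(h\varphi)=\mu(\Xi\cdot\nabla_p\varphi)$ for smooth $\varphi$. Let $\psi=G^\dagger h$. Testing the equation for $v$ against $\chi_j\psi$ and letting $j\to\infty$, we obtain from (4)

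$$\int_0^T\mu(\Xi\cdot\nabla_pv)\,dt=\big[\mu(v\psi)\big]_0^T-\int_0^1\mu(v\,\partial_\xi\psi)\,d\xi .$$

By (14), $\|v-1\|_{L^2(\mu)}\le C\varepsilon^{1/4}$. So by (7) the right side equals $-\int_0^1\mu(\Xi\cdot\nabla_pGb)\,d\xi+o(1)$.

The left side equals $\mathbf E\int_0^Tw\,\Xi\cdot\nabla_pv\,dt$. By (1), $\mathbf E|\Xi|^2\le1+C\sqrt\varepsilon$ at every time. Thus (14) bounds the left side in absolute value by $\sigma^{-1}\sqrt{\varepsilon T}\,(1+o(1))$. We conclude that

$$\liminf_{\varepsilon\to0}\sqrt{\varepsilon T}\ge\sigma\int_0^1\mu(\Xi\cdot\nabla_pGb)\,d\xi .$$

The supremum over $\Xi$ is $\sigma\int_0^1\|\nabla_pGb\|_{L^2(\mu)}\,d\xi$, which equals $\ell$ by Lemma 2.3. □

## 3. Illustration

*Many particles.* Feedback also helps at fixed accuracy. Let $\phi=q_0\in\mathbb R$, let $y_1,\dots,y_N$ lie on a circle, and take

$$V=\sum_{i=1}^NV_1(q_0,y_i).$$

We assume that $V_1$ is smooth and that $\partial_{q_0}V_1(\xi_*,\cdot)$ is nonconstant for some $\xi_*\in(0,1)$. A superscript $(1)$ refers to the system with one particle.

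**Proposition 3.1.** *Fix $0<\varepsilon\le1/4$ and require $\sup_\xi\mathbf E|w_\xi-1|\le\varepsilon$. For large $N$, the following hold with constants independent of $N$.*

*(i) A feedback of the form (12) meets the requirement with $\mathbf ET\le C\sqrt N(\ln N)^{3/2}$.*

*(ii) Every protocol $u\ge0$ that meets it with some unbiased weights has $\mathbf ET\ge c\sqrt N$.*

*(iii) Every deterministic protocol that meets it with Jarzynski's weights has $T\ge cN$.*

*Proof.* (i) At fixed $\xi$ the semigroup is a tensor product, so a relaxation time for one particle serves for all $N$. The function $b$ is a sum of $N$ independent, bounded, centred terms. Thus $D\le CN$, and Hoeffding's inequality gives $\|b\|_{L^r}\le C\sqrt{rN}$. Now apply Theorem 2.6.

(ii) By (1), the law of $X_\xi$ is within total variation distance $1/8$ of $\mu_\xi$. Let

$$h=b^{(1)}(\xi_*,\cdot),\qquad Y=N^{-1/2}\sum_ih(y_i).$$

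Under $\mu_\xi$ the variance of $Y$ is bounded. By (4), its mean decreases at rate at least $c\sqrt N$ on a fixed interval around $\xi_*$.

Divide this interval into windows $[\xi,\xi']$ of length $a/\sqrt N$, discarding any remainder. Choose the constant $a$ large. Chebyshev's inequality at the two endpoints then shows that $Y(X_\xi)-Y(X_{\xi'})>1$ with probability at least $1/2$.

From $X_\xi$, run a copy $\tilde X$ with the same noise but with the level frozen at $\xi$. While the original process remains in the window, Gronwall's lemma gives $|y_i-\tilde y_i|\le CaN^{-1/2}t^2$ for elapsed times $t\le1$. Hence $|Y-\tilde Y|\le1/2$ for $t\le t_0$, if $t_0$ is a small constant.

If the frozen process starts from $\mu_\xi$, then $d\tilde Y/dt=N^{-1/2}\sum_ih'(\tilde y_i)\tilde p_i$ has bounded second moment. After decreasing $t_0$, the probability that $\tilde Y$ moves by $1/2$ before time $t_0$ is at most $1/8$. With the actual law of $X_\xi$, it is at most $1/4$.

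Each window therefore takes time at least $t_0$ with probability at least $1/4$. There are at least $c\sqrt N$ windows.

(iii) Under a deterministic protocol, $w_\xi$ is a product of $N$ independent copies of $w_\xi^{(1)}$. We have $\mathbf E\sqrt{w_\xi}\ge\mathbf E\min(w_\xi,1)\ge7/8$. Hence

$$\mathbf E\Big(\sqrt{w_\xi^{(1)}}-1\Big)^2\le2\big(1-(7/8)^{1/N}\big)\le C/N .$$

Since $w_\xi^{(1)}$ is uniformly bounded, its variance is at most $C/N$. Proposition 2.10(ii) for one particle gives $T\ge cN$. □

*An entropic barrier.* The test problem of [3] has the form

$$V(q,y)=V_0(q)+\tfrac12\omega(q)^2y^2,\qquad\phi=q,$$

with $\omega>0$. Let $p$ be the momentum conjugate to $y$. Then $b=(\omega'/\omega)(\beta\omega^2y^2-1)$ and

$$L^\dagger=-p\,\partial_y+\omega^2y\,\partial_p+\gamma(\beta^{-1}\partial_p^2-p\,\partial_p).$$

Direct differentiation gives $L^\dagger\big[(p-\gamma y)^2+\omega^2y^2\big]=2\gamma(\beta^{-1}-\omega^2y^2)$. On any compact interval where $\omega'\ge0$, the feedback

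$$\frac1u=\tau=\frac{\beta\,\omega'}{2\gamma\,\omega}\Big((p-\gamma y)^2+\omega^2y^2\Big)+\delta$$

is therefore positive and has $\rho=0$.

The level sets here are not compact, so we make no claim of optimality. However, the cutoff argument in the proof of Theorem 2.4 applies, with cutoffs in $|(y,p)|$ and with paths discarded upon explosion. Since $w_\xi=1$, it shows that there is no explosion and that $X_\xi$ has law exactly $\mu_\xi$. The mean time needed to raise the frequency from $\omega_0$ to $\omega_1$ is then

$$\mathbf ET=\frac1\gamma\ln\frac{\omega_1}{\omega_0}+\frac\gamma4\Big(\frac1{\omega_0^2}-\frac1{\omega_1^2}\Big)+O(\delta).$$

The barrier described in [3] has $\gamma=10$, with $\omega$ rising from about $10$ to $60$ at the top. Pulling from either side to the top thus maintains exact equilibrium with a mean duration of about $0.2$. The deterministic protocol used there lasts about $15.7$ for the whole crossing, and its trajectories must be reweighted.

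## 4. Outlook and conclusions

For monotone pulling under assumption (A), Theorem 2.8 gives the least mean duration compatible with a prescribed variance, up to an additive error that tends to zero. Choosing the speed from the current state replaces the $1/\varepsilon$ law of deterministic pulling by a duration that is at most doubly logarithmic. In the many-particle model it also gives a quadratic gain in the system size, which is optimal up to logarithms.

These results measure the duration of the dynamics and do not count the cost of designing the control. Knowing $g$ exactly would already determine $F'$, just as a perfect escorting field does. Barriers inside the level sets also remain, and they enter through $g$ and $t_*$. For practical purposes it matters that (10) is exact for approximate feedbacks too, and that the error bound (11) is convex in $\tau$. This suggests fitting $\tau$ to samples. We have not analysed that step or the time discretization.

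The lower bounds concern protocols that never move backwards and weights that recover the whole conditional distribution at every level. They do not cover backtracking, or estimators of a single free energy difference. The minimal duration in those two settings is left open.

[1] C. Jarzynski, Nonequilibrium equality for free energy differences, Phys. Rev. Lett. 78 (1997) 2690–2693.

[2] T. Lelièvre, M. Rousset, G. Stoltz, Computation of free energy differences through nonequilibrium stochastic dynamics: The reaction coordinate case, J. Comput. Phys. 222 (2007) 624–643.

[3] J. C. Latorre, C. Hartmann, C. Schütte, Free energy computation by controlled Langevin dynamics, Procedia Computer Science 1 (2010).

[4] T. Lelièvre, M. Rousset, G. Stoltz, Langevin dynamics with constraints and computation of free energy differences, Math. Comp. 81 (2012) 2071–2125.

[5] D. A. Sivak, G. E. Crooks, Thermodynamic metrics and optimal paths, Phys. Rev. Lett. 108 (2012) 190602.

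[6] W. Guo, M. Tao, Y. Chen, Complexity analysis of normalizing constant estimation: from Jarzynski equality to annealed importance sampling and beyond, arXiv:2502.04575.

[7] S. Vaikuntanathan, C. Jarzynski, Escorted free energy simulations: Improving convergence by reducing dissipation, Phys. Rev. Lett. 100 (2008) 190601.

[8] S. S. Cranganore, S. Lehner, J. Brandstetter, M. Welling, Stochastic counterdiabatic driving via biorthogonal Liouvillian eigenmodes, arXiv:2607.24393.

[9] C. Hartmann, C. Schütte, W. Zhang, Jarzynski's equality, fluctuation theorems, and variance reduction: Mathematical analysis and numerical algorithms, J. Stat. Phys. 175 (2019), arXiv:1803.09347.

[10] D. D. L. Minh, Density-dependent analysis of nonequilibrium paths improves free energy estimates, arXiv:0901.3369.

[11] S. Lee, C. Jarzynski, Estimating free energy differences with virtually escorted trajectories, arXiv:2606.30451.

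[12] G. E. Lindberg, T. C. Berkelbach, F. Wang, Optimizing the switching function for nonequilibrium free-energy calculations: An on-the-fly approach, J. Chem. Phys. 130 (2009) 174705.

[13] T. Sagawa, M. Ueda, Generalized Jarzynski equality under nonequilibrium feedback control, Phys. Rev. Lett. 104 (2010) 090602.

[14] H. Rost, The stopping distributions of a Markov process, Invent. Math. 14 (1971) 1–16.

[15] B. Dupire, Pricing with a smile, Risk 7 (1994) 18–20.

[16] L. Döring, L. Gonon, D. J. Prömel, O. Reichmann, On Skorokhod embeddings and Poisson equations, Ann. Appl. Probab. 29 (2019), arXiv:1703.05673.

[17] R. Assaraf, M. Caffarel, Zero-variance principle for Monte Carlo algorithms, Phys. Rev. Lett. 83 (1999) 4682–4685.

[18] L. Hörmander, Hypoelliptic second order differential equations, Acta Math. 119 (1967) 147–171.

[19] M. Bramanti, L. Brandolini, Hörmander Operators, World Scientific, 2023.

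[20] D. W. Stroock, S. R. S. Varadhan, On the support of diffusion processes with applications to the strong maximum principle, Proc. Sixth Berkeley Symp. Math. Statist. Probab. III (1972) 333–359.

[21] M. Hairer, J. C. Mattingly, Yet another look at Harris' ergodic theorem for Markov chains, Progr. Probab. 63 (2011) 109–117; for the form with pairwise overlap, see M. Hairer, Convergence of Markov Processes, lecture notes, Section 3.
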